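# A Short Regret Proof for Jointly Private Multimedia Retrieval in Edge Computing, with a Counterexample to the T-DPTDO Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Wang, Xu and Wu claim a sublinear regret bound for T-DPTDO, a private contextual bandit algorithm for edge networks. We show that this theorem is false as printed: the algorithm has linear regret on a single edge node. We then give a short proof of a corrected theorem for a simpler algorithm, in which each region of the context–content space releases at most one noisy number per edge node. The algorithm is jointly $\varepsilon$-differentially private. Assume the original smoothness conditions, context dimension $d_c$, and near-optimality dimension at most $d_0$ uniformly over contexts. For a fixed network and fixed $\varepsilon$, the regret over a known horizon $n$ is $O(n(\ln n/n)^{1/(d_c+d_0+2)})$. For large $n$, this implies the printed inequality whenever its parameter $p$ satisfies $pd_c>d_0+2$, which is the entire printed range when $d_0=0$. For integer $d_0\ge1$ and $p$ in the printed range with $pd_c<d_0+2$, no algorithm meets the inequality uniformly over instances.**

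***Index Terms*—Edge computing, joint differential privacy, contextual bandits, regret analysis.**

## I. Introduction

An edge node (EN) that recommends multimedia contents (MCs) must learn from feedback which MC suits which user context. Neighboring ENs learn faster by pooling this feedback, but contexts and rewards are sensitive. Zhou, Wang, Xu and Wu [1] address the problem with T-DPTDO, which combines an MC-cluster tree, an adaptive context partition, the exponential mechanism and tree-based noise aggregation. Their main result [1, Theorem 3] bounds its expected regret by the sublinear function $\Phi(n)$ reproduced in (1) below.

That theorem cannot be proved as stated. The exponential mechanism is run with budget $\varepsilon/n$, so its choice is too close to uniform for the algorithm to learn. **Our positive result is therefore a corrected theorem about a different algorithm, and not a proof of the printed statement.**

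The new algorithm measures each region once. When a private test finds that a region has enough samples, one noisy mean is published and the region is replaced by its children, which keep that number as their score. Since scores never change, the analysis needs no running confidence bounds, no noise aggregation tree and no composition over time. Our contributions are the following.

1. We prove joint differential privacy (Theorem 1) and, under Assumptions 1–3, an explicit regret bound for every horizon and every fixed network (Theorem 2). The only outside result used for these is the Hoeffding–Azuma inequality.
2. We deduce $\mathbb ER(n)\le\Phi(n)$ for the new algorithm, with the printed constants, when $pd_c>d_0+2$ and $n$ is large (Corollary 1). The dominator bound [1, Theorem 5] is recovered in the same sense (Corollary 2).
3. We show that T-DPTDO has linear regret (Theorem 3). We also show why the privacy notion must be relaxed and why $n$ and $p$ must be restricted (Propositions 1–3).

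Section II reviews earlier work and Section III fixes the model. Sections IV and V contain the algorithm and its analysis. Section VI gives the counterexamples, and Section VII concludes.

## II. Related Works

For *bandits with similarity information*, the closest work is the contextual zooming algorithm of Slivkins [2]. It refines contexts and arms jointly and attains the same type of exponent for one non-private learner, in more general spaces. His analysis bounds the index of the selected ball through its parent. We make the parent's estimate the definition of the index, which removes the time-varying radii and the minimization over active balls. Optimistic refinement of a given tree appears in [3], [4], and Li *et al.* [5] sample tree nodes in batches in a federated setting without contexts. Lu, Pál and Pál [6] prove the minimax lower bound that we use in Section VI.

On *privacy*, Shariff and Sheffet [7] showed that hiding a context from its own recommendation forces linear regret, and they adopted joint privacy [8] instead. Proposition 1 is their observation in the present model. Our privacy proof combines the billboard argument [9] with the noise-shifting proof for AboveThreshold [10, Section 3.6]. Releasing one noisy mean per disjoint batch follows Sajed and Sheffet [11]. Private contexts have also been studied in nonparametric pricing [12], under local privacy [13], and for finite context sets [14].

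For *networks of learners*, Kolla *et al.* [15] analyze one-hop sharing through a graph constant that corresponds to $G_u$ in [1], and they also use dominating sets. Our Lemma 3 is the layering argument of Lykouris, Tardos and Wali [16], applied to ENs in place of arms.

These ingredients are known. Our contribution is their combination into a short proof for this model, together with the refutation of the printed theorem. We know of no earlier correction of [1]. Its proofs are in a separate supplement, which we have not consulted, and we use none of its lemmas.

## III. Problem Formulation

### A. System Model

The ENs are the vertices of a fixed undirected graph $G=(A,E)$. Let $\mathrm N_a$ consist of $a$ and its neighbors, let $k=\max_a|\mathrm N_a|$, and let $\alpha$ be the independence number of $G$. We regard all links of $G$ as trusted and make no claim about the trust mechanism of [1].

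The context space is $C=[0,1]^{d_c}$, with $d_c\ge1$. The common MC space $I$ carries a dissimilarity $D_i$ and an infinite binary tree of nonempty clusters. The root is $I$, and each cluster is partitioned by its two children.

In each round $t=1,\dots,n$, every EN $a$ sees a context $c_t^a$, recommends $x_t^a\in I$, and earns a reward in $[0,1]$. Contexts may depend on the past. Given the past and the current contexts and recommendations, the rewards are independent with means $\mu(x_t^a,c_t^a)$. There are $N=|A|n$ users in total. As in [1], a trusted third party holds the records.

### B. Attack Model

A user's *record* consists of a context and the reward that the user would give to each MC. Two inputs are *adjacent* if they differ in one record. An algorithm is *jointly $\varepsilon$-differentially private* if, for adjacent inputs, the probabilities of any event determined by the published data and all the other users' recommendations differ by a factor of at most $e^\varepsilon$.

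### C. Performance Metric

Write $\mu^*(c)=\max_x\mu(x,c)$ and $\Delta(x,c)=\mu^*(c)-\mu(x,c)$. The regret is $R(n)=\sum_{a,t}\Delta(x_t^a,c_t^a)$.

*Assumption 1:* There is $L_c>0$ such that, for all $x,x',c,c'$:

(a) $|\mu(x,c)-\mu(x,c')|\le L_c\|c-c'\|_2$;

(b) $|\mu(x,c)-\mu(x',c)|\le\max\{D_i(x,x'),\Delta(x',c)\}$.

*Assumption 2:* Clusters of depth $h$ have diameter at most $r_h=\beta\gamma^h$, where $\beta>0$ and $0<\gamma<1$.

*Assumption 3:* There are $K\ge1$ and $d_0\ge0$ such that, for all $c$ and $h$, at most $K\gamma^{-hd_0}$ clusters of depth $h$ contain an MC $x$ with $\Delta(x,c)\le7r_h$.

Assumptions 1 and 2 come from [1], with the Euclidean distance on contexts. That paper also requires diameters to be at least $\beta_1\gamma^h$ for some $\beta_1>0$. Our upper bound does not need this, and our counterexamples satisfy it.

For the near-optimality dimension $d_0$, the main text of [1] refers to its supplement and to [4]. Assumption 3 is our reading: the standard cluster-counting form [17], imposed at every context. The number 7 affects only $K$. Indeed, if the condition holds with a multiplier $\theta>0$, choose $j\ge0$ with $7\gamma^j\le\theta$. Passing to ancestors $j$ levels higher gives Assumption 3 with constant $2^jK$.

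### D. The Printed Bound

Let $p_1$ be the positive root of
$$f(p)=3d_cp^2+(3d_c-3d_0-6)p-(2d_0+6),$$
and put $D=(p+1)d_c$. Theorem 3 of [1] asserts that, for $p>p_1$, T-DPTDO satisfies $\mathbb ER(n)\le\Phi(n)$, where
$$
\begin{aligned}
\Phi(n)={}&14L_c\sqrt{d_c}\,(4\lambda\ln n)^{\frac1D}n^{1-\frac1D}
+14\beta(\ln n)^{\frac1{3D}}n^{1-\frac1{3D}-\frac2{3pd_c}}\\
&+\frac{512c_0G_u|A|L_c\sqrt{d_c}}{3\varepsilon\beta^2\beta_1^{d_0}}(\ln n)^{3+\frac{1-d_0}{3D}}n^{\frac{3p(1+d_0)+4+2d_0}{3pD}}
+\frac{2|A|L_c}{\varepsilon}(\ln n)^3 .
\end{aligned}\tag{1}
$$
Here $p$, $\lambda>0$ and $c_0>4$ are tuning parameters, and $G_u$ is a graph constant. Our $\beta,\beta_1,\gamma,c_0$ are the $\beta_s,\beta_{s_1},\gamma_s,c$ of [1]. Substitution gives $f((d_0+2)/d_c)=d_0$, so
$$p_1\le(d_0+2)/d_c,\quad\text{with equality exactly when }d_0=0.\tag{2}$$

## IV. Proposed Algorithm

### A. Algorithm Description

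*Boxes:* The *cells* of level $h$ form the coarsest uniform dyadic partition of $C$ into cubes of diameter at most $r_h/L_c$. There are at most $\Lambda\gamma^{-hd_c}$ of them, where
$$\Lambda=\max\{1,\,2L_c\sqrt{d_c}/\beta\}^{d_c}.$$
A *box* of level $h$ is the product of a level-$h$ cell and a depth-$h$ cluster. For $h\ge1$, its *parent* is the level-$(h-1)$ box containing it. For each box $v$, fix an MC $x_v$ in its cluster.

*Parameters:* We use levels $0,\dots,H$, where $H$ is the least $h\ge0$ with $r_h\le1/N$. Let $V$ be the total number of boxes, which is polynomial in $N$. Set
$$\ell=\ln(5N^3V),\qquad b=\frac{8k}{\varepsilon},\qquad w=2b\ell+k,\qquad m_h=\frac{2\ell}{r_h^2}+\frac{3w}{r_h}+w.$$

*Counters:* For each EN $a$ and each box $v$ of level less than $H$, the third party keeps a *counter* $(a,v)$. It holds a secret count $M$ and reward sum $Y$, both initially zero. It also has its own secret independent noise variables $Z_0,\dots,Z_n,Z'$, each with Laplace density $g(y)=e^{-|y|/b}/(2b)$.

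Every counter starts *open* and may later *close*. We say that $v$ is open or closed for $a$ accordingly. Boxes of level $H$ are always open.

*Leaves:* A *leaf* of $a$ is an open box whose proper ancestors are all closed. Each point of $C\times I$ lies in exactly one leaf of $a$, namely the coarsest open box containing it. A leaf of level $0$ has *score* $+\infty$. A leaf of level $h\ge1$ with parent $u$ has score $\hat\mu_{a,u}+3r_{h-1}$, where $\hat\mu_{a,u}$ is the number published when $(a,u)$ closed.

**Algorithm 1: One-Shot Refinement (OSR).** In each round $t=1,\dots,n$:

1. Each EN $a$ considers its leaves whose cells contain $c_t^a$. It *plays* one with the highest score, say $v$, by recommending $x_v$. Ties are broken in a fixed order.
2. Each open counter $(a,v)$ adds to $M$ the number of plays of $v$ by $\mathrm N_a$ in this round, and adds their rewards to $Y$.
3. Each open counter $(a,v)$, of level $h$ say, closes if $M+Z_t\ge m_h+Z_0$. It then publishes $\hat\mu_{a,v}=(Y+Z')/m_h$.

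We call the list of closing times and published numbers the *board*.

### B. Privacy Analysis

***Theorem 1:*** *The board is $\varepsilon$-differentially private, and OSR is jointly $\varepsilon$-differentially private.*

*Proof:* Fix a value of the board. Together with the input, it determines every play, and hence every counter's values $M(t)$ and $Y(t)$. By induction on $t$, the run produces this board exactly when each counter's noise produces that counter's entry from these values. The density of the board is therefore a product over counters. A counter that closes at time $\tau$ with value $\hat\mu$ contributes
$$\mathbb P\big[M(t)+Z_t<m_h+Z_0\ \ \forall t<\tau,\ \ M(\tau)+Z_\tau\ge m_h+Z_0\big]\cdot m_h\,g\big(m_h\hat\mu-Y(\tau)\big).$$
A counter that never closes contributes the probability of the strict inequalities for all $t\le n$.

Now change one record while keeping the board fixed. Only that user's play and reward can change. This affects at most $2k$ counters, and in each of them every $M(t)$ and $Y(t)$ moves by at most 1.

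The shift $Z_0\mapsto Z_0+1$, together with $Z_\tau\mapsto Z_\tau+2$ if the counter closes, maps the old event into the new one. It changes the noise density by a factor of at most $e^{3/b}$. The term $g$ changes by a factor of at most $e^{1/b}$. Hence the density of the board changes by a factor of at most $(e^{4/b})^{2k}=e^\varepsilon$.

Every other user's recommendation is a function of the board and that user's unchanged context, which gives joint privacy. ∎

### C. Regret Analysis

Assumptions 1–3 are in force throughout this subsection. We use the Hoeffding–Azuma inequality [18, Appendix A]: a sum of $j$ martingale differences, each confined to a predictable interval of length 1, exceeds $\sqrt{j\ell/2}$ in absolute value with probability at most $2e^{-\ell}$.

Order the users by round and then by EN. Whether a reward enters a counter is decided before that reward is drawn. So the centered rewards entering a counter, padded with zeros, are such martingale differences.

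Call a run *good* if, for every counter, all noise variables have absolute value at most $b\ell$, and for every $j\le N$ the sum of the first $j$ centered rewards has absolute value at most $\sqrt{j\ell/2}$. There are at most $NV$ counters, so
$$\mathbb P[\text{the run is not good}]\le NV(n+2+2N)e^{-\ell}\le1/N.\tag{3}$$

***Lemma 1:*** *In a good run, a level-$h$ counter $(a,v)$ always has $M\le m_h+w$. If it closes, then $|\hat\mu_{a,v}-\mu(x_v,c)|\le2r_h$ for every $c$ in the cell of $v$.*

*Proof:* A counter that begins a round open has $M<m_h+2b\ell$, and the round adds at most $k$. This gives the first claim.

At closing, $M\ge m_h-2b\ell$. Thus $|M-m_h|\le w$ and $M\ge2\ell/r_h^2$. Since $0\le Y\le M$,
$$\Big|\hat\mu_{a,v}-\frac YM\Big|\le\frac{|M-m_h|+|Z'|}{m_h}\le\frac{3w}{2m_h}\le\frac{r_h}2 .$$
Next, $Y/M$ is within $\sqrt{\ell/(2M)}\le r_h/2$ of the average of the $M$ conditional means. By Assumption 1(a), each of those means is within $r_h$ of $\mu(x_v,c)$. ∎

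Put $z=d_c+d_0$.

***Lemma 2:*** *In a good run, a play at level $h$ has regret at most $10r_h/\gamma$, and the network plays at most $2K\Lambda\gamma^{-hz}$ distinct boxes of level $h$.*

*Proof:* By Assumptions 1(b) and 2, if a depth-$j$ cluster contains an MC that is optimal for $c$, then all its members satisfy $\Delta(x,c)\le r_j$. This settles $h=0$, where there are at most $\Lambda$ boxes.

Suppose that $a$ plays a box $v$ of level $h\ge1$, with parent $u$, at context $c$. Let $x^*$ be optimal for $c$. The leaf of $a$ containing $(c,x^*)$ has score at least $\mu^*(c)$. Indeed, either that score is infinite, or the leaf has a parent of some level $j$, and then Lemma 1 bounds the score below by $(\mu^*(c)-r_j)-2r_j+3r_j$.

The score of $v$ is no smaller, so Lemma 1 gives
$$\mu^*(c)\le\hat\mu_{a,u}+3r_{h-1}\le\mu(x_u,c)+5r_{h-1}.$$
Thus $\Delta(x_u,c)\le5r_{h-1}$. Both $x_u$ and $x_v$ lie in the cluster of $u$, so Assumption 1(b) yields $\Delta(x_v,c)\le10r_{h-1}=10r_h/\gamma$.

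For the count, fix a level-$h$ cell and a point $c'$ in it. The function $\Delta(x,\cdot)$ is $2L_c$-Lipschitz. Hence the parent $u$ of any played level-$h$ box with this cell satisfies
$$\Delta(x_u,c')\le5r_{h-1}+2r_h\le7r_{h-1}.$$
Assumption 3 leaves at most $K\gamma^{-hd_0}$ choices for the cluster of $u$, and each has two children. Multiplying by the number of cells finishes the proof. ∎

***Lemma 3:*** *In a good run, the network plays each box of level $h<H$ at most $\alpha(m_h+w)$ times.*

*Proof:* Go through the plays of the box $v$ in order. Give a play by $a$ the least positive integer not already given to a play of $v$ by a member of $\mathrm N_a$. The counter $(a,v)$ is open at this play, so it counts this play and all those earlier ones. By Lemma 1, the integer is at most $m_h+w$. Plays with the same integer belong to distinct, pairwise nonadjacent ENs, so each integer is used at most $\alpha$ times. ∎

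***Theorem 2:*** *Under Assumptions 1–3, for every graph $G$, horizon $n\ge1$, $\varepsilon>0$ and $\delta\ge1/N$, OSR satisfies*
$$\mathbb ER(n)\le1+\frac{10}{\gamma}\left[N\delta+\frac{2K\Lambda\alpha}{1-\gamma}\Big(\frac\beta\delta\Big)^{z}\Big(\frac{2\ell}{\delta}+(3+2\beta)w\Big)\right],\tag{4}$$
*where $w=k(1+16\ell/\varepsilon)$. Consequently,*
$$\mathbb ER(n)=O\Big((\alpha\ell)^{\frac1{z+2}}N^{1-\frac1{z+2}}+(\alpha w)^{\frac1{z+1}}N^{1-\frac1{z+1}}\Big),\tag{5}$$
*with a constant depending only on $K,L_c,d_c,d_0,\beta,\gamma$.*

*Proof:* By (3), runs that are not good contribute at most 1. In a good run, the levels with $r_h\le\delta$ contribute at most $10N\delta/\gamma$ in total, by Lemma 2. A level with $r_h>\delta$ has $h<H$. By Lemmas 2 and 3, it contributes at most
$$\frac{10r_h}{\gamma}\cdot2K\Lambda\gamma^{-hz}\cdot\alpha(m_h+w).$$
For these levels,
$$r_h(m_h+w)\le\frac{2\ell}\delta+(3+2\beta)w,\qquad\sum_{h:\,r_h>\delta}\gamma^{-hz}\le\frac{(\beta/\delta)^z}{1-\gamma},$$
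where the second bound uses $z\ge1$. This proves (4). Taking $\delta=\max\{(\alpha\ell/N)^{1/(z+2)},(\alpha w/N)^{1/(z+1)}\}$ gives (5). ∎

***Corollary 1:*** *Suppose that Assumptions 1–3 hold and $pd_c>d_0+2$. When $d_0=0$, this is exactly the printed condition $p>p_1$. Then OSR satisfies $\mathbb ER(n)\le\Phi(n)$ for all $n\ge n_0$. The threshold $n_0$ depends on $G$, $\varepsilon$, $p$, $\lambda$ and the constants in the assumptions, but not otherwise on the rewards or contexts.*

*Proof:* With these parameters fixed, $\ell$ and $w$ are $O(\ln n)$, so (5) is $O(n(\ln n/n)^{1/(z+2)})$. The first term of (1) is a positive constant times $n(\ln n/n)^{1/D}$, and the other terms are nonnegative. The hypothesis says that $D>z+2$, so the bound (5) is $o(\Phi(n))$. The statement about $d_0=0$ is (2). ∎

*Remark 1:* When $pd_c=d_0+2$, the same proof gives $\mathbb ER(n)=O(\Phi(n))$. OSR does not need to know $K$, $d_0$, $p$ or $\lambda$. It does test up to $|A|V$ counters per round, and we have not tried to reduce this cost.

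*Remark 2:* In (4), the network enters the term involving $\varepsilon$ through $\alpha k/\varepsilon$, apart from logarithms. The corresponding factor in (1) is $G_u|A|/\varepsilon$. In [1], $G_u\kappa$ is the largest number of samples the network may take before every EN has access to $\kappa$ of them. Members of an independent set can each take $\kappa$ samples without seeing one another's, so this definition gives $\alpha k\le G_u|A|$.

## V. Extension to Dominator Groups

Let $D_G$ be a dominating set of $G$. As in [1] and [15], form one group per dominator by assigning every other EN to an adjacent dominator. Let $G'$ join two ENs exactly when they are in the same group. Running OSR on $G'$ pools the records of each group.

***Corollary 2:*** *OSR on $G'$ is jointly $\varepsilon$-differentially private. Under Assumptions 1–3, it satisfies (4) and (5) with $\alpha=|D_G|$ and with $k$ the largest group size. If $pd_c>d_0+2$, then for large $n$ it satisfies the inequality of [1, Theorem 5], which is (1) with $|D_G|$ in place of $G_u$.*

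*Proof:* The graph $G'$ is a disjoint union of $|D_G|$ cliques. Apply Theorems 1 and 2. The proof of Corollary 1 uses only the first term of (1), which is unchanged. ∎

## VI. Counterexamples

Except in Proposition 3, we take $I=[0,1]$ with $D_i(x,x')=|x-x'|$ and the dyadic tree, so that $\beta=1$ and $\gamma=1/2$. Consider Bernoulli rewards with means
$$\mu_0(x,c)=x\qquad\text{or}\qquad\mu_1(x,c)=1-x.$$
Both satisfy Assumptions 1–3 with $d_0=0$, $K=8$ and any $L_c>0$. The regrets of any one recommendation under $\mu_0$ and $\mu_1$ add up to 1.

### A. T-DPTDO Has Linear Regret

We recall how Algorithms 1 and 2 of [1] act on a single EN. Their symbol $n$ can be read as the current round $t$ or as the horizon. We write $s$ for it and allow either reading.

In round $t$, the cluster tree has at most $t+1$ leaves. A depth-$h$ leaf with count $M\ge1$ has value
$$B=\bar y+\xi/M+\beta\gamma^h+\sqrt{c_0\ln s/M},$$
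where $\bar y\in[0,1]$. Depending on a trust test, $\xi$ is either zero or a sum of $O(\ln 2s)$ Laplace variables of scale $(\ln s)/\varepsilon$. A leaf is drawn with probability proportional to $e^{\theta B}$, where $\theta=\varepsilon/(2s\,\Delta B)$, and a random MC in that leaf is recommended. The counts, the tree and the context partition depend only on past contexts and selections.

The sensitivity $\Delta B$ is at least 1, since one reward can move a one-sample mean by 1. Any positive constant lower bound would suffice below. Unvisited leaves have $B=\infty$, which leaves the printed selection rule undefined. In such rounds we allow any rule that ignores rewards and noise, such as a uniform choice among the unvisited leaves.

***Theorem 3:*** *Run T-DPTDO, as just described, on one EN with a constant context. For every fixed $\varepsilon>0$ and fixed tuning parameters, there is $\eta>0$ such that, for every $n$, $\mathbb ER(n)\ge\eta n$ under at least one of $\mu_0,\mu_1$. In particular, Theorems 3 and 5 of [1] are false.*

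*Proof:* Let $P_j$ be the law of the whole run, including the noise, under $\mu_j$. Let $Q_j$ be the law when each exponential-mechanism draw is replaced by a uniform draw of a leaf. Under $Q_j$, the law of the recommendations does not depend on $j$. Their regrets under the two means add up to $n$. So for some $j$, the event $F$ that the regret under $\mu_j$ is at least $n/2$ has $Q_j(F)\ge1/2$.

Consider a round in which all values $B$ are finite. Let $W$ be their range, and let $U$ be the uniform law on the leaves. Hoeffding's lemma [18, Appendix A] states that a centered variable $X$ with range $W$ has $\ln\mathbb Ee^{\theta X}\le\theta^2W^2/8$. Hence the relative entropy of $U$ with respect to the exponential mechanism is
$$\ln\mathbb E_Ue^{\theta(B-\mathbb E_UB)}\le\theta^2W^2/8 .$$
We have $W\le2+\sqrt{c_0\ln s}+2\max|\xi|$, with the maximum taken over at most $s+1$ leaves. Under $Q_j$, each $\xi$ has fourth moment $O(\ln^8 2s)$, so
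$$\mathbb E\max\xi^2\le\Big(\mathbb E\sum\xi^4\Big)^{1/2}=O(\sqrt s\,\ln^4 2s).$$
All other steps have the same conditional laws under $P_j$ and $Q_j$. The chain rule therefore gives
$$\mathrm{KL}(Q_j\|P_j)=O\Big(\sum_{t=1}^ns^{-3/2}\ln^4 2s\Big).$$
Whether $s=t$ or $s=n$, this is at most a constant $J$ independent of $n$.

Applying data processing to the indicator of $F$ gives
$$J\ge Q_j(F)\ln\frac1{P_j(F)}-\ln2 .$$
Thus $P_j(F)\ge e^{-2J}/4$, and we may take $\eta=e^{-2J}/8$.

One of the two instances is bad for infinitely many $n$, whereas $\Phi(n)=o(n)$ by (6) below. On a single EN, the dominator algorithm of [1] coincides with T-DPTDO, so its bound fails as well. ∎

It remains to record the order of $\Phi$. The condition $p>p_1$ is equivalent to $3pD>3p(d_0+2)+2d_0+6$, which makes the exponent of $n$ in the third term of (1) smaller than $1-1/D$. The exponent in the second term is also smaller, because $pd_c<D$. Hence
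$$\Phi(n)=n^{1-1/D+o(1)}\qquad(p>p_1).\tag{6}$$

### B. Why the Restrictions Are Needed

***Proposition 1 (after [7]):*** *Suppose that each recommendation of an algorithm is $\varepsilon$-differentially private with respect to its own user's record. Then $\mathbb ER(n)\ge e^{-\varepsilon}N/2$ on an instance satisfying Assumptions 1–3 with $d_0=0$.*

*Proof:* Use the deterministic rewards $\mu(x,c)=1-|x-c_1|$, for which $L_c=1$ and $K=16$ suffice. Draw the contexts independently and uniformly from $\{0,(1,0,\dots,0)\}$. Fix all records but one, and let $u_0,u_1\in[0,1]$ be that user's expected recommendations at the two contexts. Privacy gives $u_0\ge e^{-\varepsilon}u_1$. The user's expected regret is therefore $(u_0+1-u_1)/2\ge e^{-\varepsilon}/2$. ∎

***Proposition 2:*** *For every fixed $n$, there are $|A|$ and $L_c>0$ such that every algorithm has $\mathbb ER(n)>\Phi(n)$ under $\mu_0$ or $\mu_1$. Thus the threshold in Corollary 1 must depend on the parameters.*

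*Proof:* The first round precedes all feedback, so its expected regret is at least $|A|/2$ under one of the two means. As $L_c\to0$, $\Phi(n)$ tends to its second term, which does not involve $|A|$. Choose $|A|$ large and then $L_c$ small. ∎

***Proposition 3:*** *Let $d_0\ge1$ be an integer and let $p_1<p<(d_0+2)/d_c$. There are an MC space and fixed constants in Assumptions 1–3 for which no algorithm, private or not, has worst-case expected regret at most $\Phi(n)$ for all large $n$.*

*Proof:* We use the following lower bound from [6]. Suppose that the context and arm spaces have packing dimensions $d_c$ and $d_0$, and that the means are 1-Lipschitz for the sum of the two metrics. Then no algorithm has worst-case expected regret $O(n^\sigma)$ for any $\sigma<1-1/(d_c+d_0+2)$.

Take one EN and $I=[0,1]^{d_0}$ with the maximum norm. Build the tree by halving the coordinates in turn. Every such mean satisfies Assumptions 1 and 2 with $L_c=1$, $\beta=2$ and $\gamma=2^{-1/d_0}$. Assumption 3 holds with $K=1$, since depth $h$ has only $2^h=\gamma^{-hd_0}$ clusters. As $D<d_c+d_0+2$, the claim follows from (6). ∎

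## VII. Conclusion

The regret theorem of [1] fails for the algorithm to which it refers. Under Assumptions 1–3, a simpler, jointly private algorithm satisfies the printed inequality for large horizons whenever $pd_c>d_0+2$, which covers every printed value of $p$ when $d_0=0$. The regret proof consists of one concentration event, one comparison with a parent box and one greedy coloring. We do not claim that the dependence on $\varepsilon$ or on the network is optimal.
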